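# AN ELEMENTARY PROOF OF THE ORACLE PROPERTY FOR COMBINED PENALIZED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The oracle property of penalized quantile regression with a diverging number of parameters is usually derived from uniform bounds on empirical processes. In this work, the oracle theorem of Amin, Song, Thorlie and Wang (2015) for the Ridge-SCAD estimator is proved from convexity, one conditional second moment calculation and the central limit theorem. The score is expanded at only $2k_n+2$ points, where $k_n$ is the number of nonzero coefficients. The original hypothesis on the empirical remainder is removed and the growth condition is weakened. A condition on the size of the coefficients and a ridge bias term, both absent from the original statement, are made explicit, and examples show that neither can be omitted.

## KEYWORDS

Ridge-SCAD; Oracle property; Quantile regression; Convexity; Diverging dimension.

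## 1. INTRODUCTION

Quantile regression (Koenker and Bassett, 1978) tolerates heavy tailed errors, but its discontinuous score complicates the large sample theory. For variable selection, Fan and Li (2001) introduced the smoothly clipped absolute deviation (SCAD) penalty, Fan and Peng (2004) studied it in diverging dimension, and Zou and Li (2008) proposed its one-step linear approximation. Wang et al. (2010) combined SCAD with a ridge penalty. Amin et al. (2015) applied this combination to quantile regression. Their main result, Theorem 2.2.2, is the oracle property. It assumes that an empirical remainder, evaluated at the estimator itself, is negligible.

In fixed dimension such results have short proofs, because pointwise convergence of convex functions is locally uniform (Pollard, 1991; Hjort and Pollard, 1993; Wu and Liu, 2009). In diverging dimension that principle is unavailable, and Welsh (1989) and He and Shao (2000) developed uniform expansions to replace it. Wang et al. (2012) and Fan, Xue and Zou (2014) obtained sparsity by first analysing the oracle estimator and then controlling the score at that estimator. Ciuperca (2018) considered the related adaptive elastic net.

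The closest earlier work is that of Fan, Fan and Barut (2014), who treated weighted $L_1$ penalties, including SCAD weights. They proved in turn a rate for the oracle estimator, a selection theorem and asymptotic normality, the last for $k_n=o(n^{1/8})$. Zheng et al. (2015) reached $k_n=o(n^{1/3})$ for adaptive weights by empirical process methods, including chaining. Both papers allow more predictors than observations.

In this article it is shown that, in the range of dimensions of Amin et al., no uniform expansion is needed. The observations whose errors lie outside a narrow band around zero determine a candidate for the estimator. Given these observations, the score at a point near the candidate is a sum of independent terms. Convexity at $2k_n+2$ such points gives the rate and the normal limit, and a count of the residuals that change sign gives sparsity. The argument uses no covering, chaining, symmetrization, contraction or exponential inequality, and no separate study of the oracle estimator.

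The ingredients have precedents. Locating a root of a monotone map by testing it at other points goes back to Minty (1962), and in one dimension it underlies the proof of the Bahadur representation by Ghosh (1971). Pollard (1991) used convexity to reduce an approximation to finitely many points. Portnoy and Koenker (1997) exploited, for computation, the fact that observations outside a band enter the criterion linearly. The count of sign changes is a margin argument of the kind used by Mammen and Tsybakov (1999).

Section 2 defines the estimator and states the theorem. Section 3 gives the examples that explain the corrections to the original statement. The proof is in Section 4, and Section 5 discusses its scope.

## 2. COMBINED PENALIZED QUANTILE REGRESSION

### 2.1 The Ridge-SCAD Estimator

Consider the linear model

$$Y_i=x_i^{T}\beta_0+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the pairs $(x_i,\varepsilon_i)$ are independent copies of $(x,\varepsilon)$, and $\varepsilon$ is independent of $x\in\mathbb R^p$. The subscript $n$ is omitted from the dimensions $k,p$ and the tuning parameters $\lambda>0$, $\gamma\ge0$. The nonzero coefficients form the vector $\beta_{10}$ and are indexed by $A=\{1,\dots,k\}$, where $k\ge 1$. Put $B=\{k+1,\dots,p\}$. Subscripts $A$ and $B$ denote subvectors, $\|\cdot\|$ is the Euclidean norm, $\Sigma=E(xx^T)$ and $\Sigma_{11}=E(x_Ax_A^T)$.

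Fix $0<\tau<1$, and let $\psi(t)=\tau-I(t<0)$ and $\rho_\tau(t)=t\psi(t)$. The derivative of the SCAD penalty is

$$P'_\lambda(t)=\min\left\{\lambda,\ \frac{(a\lambda-t)_+}{a-1}\right\},\qquad t\ge0,\quad a=3.7.$$

As in Amin et al. (2015), an initial estimator $\tilde\beta$ is given with

$$\|\tilde\beta-\beta_0\|=O_P\big(\sqrt{p/n}\big). \tag{2}$$

It may be computed from the same data. The Ridge-SCAD estimator $\hat\beta$ is any measurable minimizer of

$$Q_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-x_i^T\beta)+\sum_{j=1}^p\omega_j|\beta_j|,\qquad \omega_j=\gamma|\tilde\beta_j|+P'_\lambda(|\tilde\beta_j|). \tag{3}$$

This is the weighted criterion of their Section 2.3, with absolute values that keep the weights nonnegative. In their display (4), as printed, the ridge term does not depend on $\beta$, so that version is the case $\gamma=0$ of (3). A quadratic ridge term is covered by Remark 4.1.

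### 2.2 Asymptotic Properties

The following conditions are used.

C1) The distribution function $F$ of $\varepsilon$ does not depend on $n$, and $F(0)=\tau$. Near zero it has a density $f$, which is positive and differentiable at zero.

C2) $\max_{i,j}|x_{ij}|\le M$ for a constant $M$.

C3) $k^4p^2/n\to0$.

C4) The eigenvalues of $\Sigma$, and hence of $\Sigma_{11}$, are bounded away from zero and infinity.

C5) $\lambda\to0$, $\sqrt{n/p}\,\lambda\to\infty$ and $\sqrt n\,\gamma\to0$.

C6) $\sqrt{n/p}\,\big(\min_{j\in A}|\beta_{0j}|-a\lambda\big)\to\infty$ and $\sqrt n\,\gamma\|\beta_{10}\|=O(\sqrt k)$.

Conditions (C1), (C2), (C4) and (C5) are taken from Amin et al. (2015). Condition (C3) follows from their assumption $k^3p^3/n\to0$, since $k\le p$. Their own condition (C3) and their remainder hypothesis $E_n(r(\hat\theta_n))=o_P(p^{-1/2})$ are not needed.

Condition (C6) follows from (C5) whenever the nonzero coefficients are bounded away from zero and infinity. It is not listed in their theorem, but their proofs use the consequence of its first part that $\Pr(|\tilde\beta_j|\ge a\lambda)\to1$ for $j\in A$. Example 3.1 shows that their statement is false if either part is simply dropped.

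**Theorem 2.2.1 (Oracle Property)**

*Suppose that (2) and (C1)–(C6) hold. Then $\|\hat\beta-\beta_0\|=O_P(\sqrt{k/n})$, and the following statements are true.*

*(1) Sparsity: $\Pr(\hat\beta_B=0)\to1$.*

*(2) Asymptotic normality: for every nonrandom sequence of unit vectors $\alpha\in\mathbb R^k$,*

$$\sqrt n\,\alpha^T\Sigma_{11}^{1/2}\left(\hat\beta_A-\beta_{10}+\frac{\gamma}{f(0)}\Sigma_{11}^{-1}\beta_{10}\right)\xrightarrow{D}N\left(0,\frac{\tau(1-\tau)}{f(0)^2}\right). \tag{4}$$

*In particular,*

$$\sqrt n\,\alpha^T\Sigma_{11}^{1/2}(\hat\beta_A-\beta_{10})\xrightarrow{D}N\left(0,\frac{\tau(1-\tau)}{f(0)^2}\right) \tag{5}$$

*holds for all such sequences if and only if $\sqrt n\,\gamma\|\beta_{10}\|\to0$.*

Sparsity and (5) are the conclusions of Amin et al., apart from a stray symbol $\rho_\tau$ in their formula. Thus (5) holds for their criterion as printed, and it holds for (3) whenever $\|\beta_{10}\|$ is bounded. In the cases where (5) fails, (4) gives the correct centering. Similar bias terms appear in Fan and Peng (2004) and Fan, Fan and Barut (2014).

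## 3. EXAMPLES

The examples are not used in the proof. In both of them $k=p$, $\tau=1/2$, $\lambda=n^{-1/4}$, the errors are standard normal, and the coordinates of $x$ are independent symmetric signs.

**Example 3.1**

Let $p=1$, and let $\tilde\beta$ be the unpenalized estimator, which is the sample median of the variables $x_iY_i$. Consider the two choices

$$\text{(a)}\quad \beta_0=\lambda/2,\ \ \gamma=0;\qquad\qquad \text{(b)}\quad \beta_0=\sqrt n,\ \ \gamma=n^{-3/4}.$$

Each satisfies (2) and (C1)–(C5) and violates exactly one part of (C6). In both cases $n^{1/4}\omega_1\to1$ in probability.

Let $F_n$ be the empirical distribution function of the variables $x_i\varepsilon_i$. For fixed $K>0$ and large $n$, the right derivative of $Q_n$ at $\beta_0-K/\sqrt n>0$ is

$$F_n(-K/\sqrt n)-\tfrac12+\omega_1=\omega_1+O_P(n^{-1/2}).$$

This is positive with probability tending to one. By convexity, $\sqrt n(\hat\beta-\beta_0)\to-\infty$ in probability, so (5) fails.

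The remainder hypothesis of Amin et al. does not exclude these cases. Since $\omega_1=o_P(1)$, we have $\hat\theta=\hat\beta-\beta_0=o_P(1)$. The normalized remainder of the linear approximation to the loss is

$$r(\theta)=|\theta|^{-1}\int_0^\theta\{I(x\varepsilon\le s)-I(x\varepsilon\le0)\}\,ds.$$

With $U_n=\sqrt n(F_n-F)$, the empirical process of $r$ at $\hat\theta$ is therefore bounded by $\sup_{|s|\le|\hat\theta|}|U_n(s)-U_n(0)|$. This is $o_P(1)$ by Donsker's theorem.

**Example 3.2**

Let $k\to\infty$ with $k^6/n\to0$, let every coefficient equal $1$, and take $\gamma=(nk)^{-1/2}$ and any $\tilde\beta$ satisfying (2). Then (C1)–(C6) hold. For $\alpha=k^{-1/2}(1,\dots,1)^T$, formula (4) shows that the left side of (5) has a normal limit with mean $-1/f(0)$. Hence $\sqrt n\gamma\to0$ alone does not remove the ridge bias.

## 4. PROOF OF THE THEOREM

The letter $C$ denotes constants that depend only on $F$ and on the bounds in (C2) and (C4). A vector $v\in\mathbb R^k$ is identified with $(v^T,0)^T\in\mathbb R^p$. By (C1) and the boundedness of $F$,

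$$|F(t)-\tau-f(0)t|\le Ct^2\qquad\text{for all real }t. \tag{6}$$

The vector $\hat u=\sqrt n(\hat\beta-\beta_0)$ minimizes the convex function

$$L(u)=\sum_{i=1}^n\rho_\tau\left(\varepsilon_i-\frac{x_i^Tu}{\sqrt n}\right)+\sum_{j=1}^p\sqrt n\,\omega_j\,|\sqrt n\beta_{0j}+u_j|.$$

A subgradient of the first sum is $-G(u)$, where

$$G(u)=\frac1{\sqrt n}\sum_{i=1}^nx_i\,\psi\left(\varepsilon_i-\frac{x_i^Tu}{\sqrt n}\right).$$

Put $q=p^{-1/2}n^{-1/4}$. By (C3),

$$kpq=\frac{k}{\sqrt n\,q}=\left(\frac{k^4p^2}{n}\right)^{1/4}\to0. \tag{7}$$

For large $n$, define the band $J=[y_-,y_+]$ by $F(y_-)=\tau-\tau q$ and $F(y_+)=\tau+(1-\tau)q$. It has probability $q$, and both $-y_-$ and $y_+$ are of exact order $q$. For $t\in J$,

$$E\{\psi(\varepsilon-t)\mid\varepsilon\in J\}=\tau-\frac{F(t)-F(y_-)}q=\frac{\tau-F(t)}q. \tag{8}$$

Let $\mathcal F$ be the $\sigma$-field that records which errors lie outside $J$, together with the pairs $(x_i,\varepsilon_i)$ for those indices. The vector

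$$S=\frac1{\sqrt n}\sum_{i=1}^nx_i\,\psi(\varepsilon_i)I(\varepsilon_i\notin J)$$

is $\mathcal F$-measurable. The variable $\psi(\varepsilon)I(\varepsilon\notin J)$ has mean zero and variance $(1-q)\tau(1-\tau)$, and $\psi(\varepsilon)$ also has mean zero. Taking second moments gives

$$\|S\|+\|G(0)\|=O_P(\sqrt p),\qquad \|S_A\|+\|G_A(0)\|=O_P(\sqrt k). \tag{9}$$

The following lemma is the only expansion required.

**Lemma 4.1:**

*Let $m=m_n$ be nonrandom, and let $v_1,\dots,v_m\in\mathbb R^k$ be $\mathcal F$-measurable with $V=\max_l\|v_l\|=O_P(\sqrt k)$. Then*

$$\sum_{l=1}^m\|G(v_l)-S+f(0)\Sigma v_l\|^2=o_P(m/k).$$

**Proof:**

By (7), the $\mathcal F$-measurable event $M\sqrt{k/n}\,V<\min(-y_-,y_+)$ has probability tending to one. We work on this event and fix $v=v_l$. For every value of $x$ allowed by (C2), the shift $x^Tv/\sqrt n$ lies in the interior of $J$. It cannot change the sign of an error outside $J$, so

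$$G(v)-S=\frac1{\sqrt n}\sum_{i:\,\varepsilon_i\in J}x_i\,\psi\left(\varepsilon_i-\frac{x_i^Tv}{\sqrt n}\right).$$

Write the number of terms as $\kappa nq$. This number is binomial, so $E(\kappa-1)^2\le1/(nq)\to0$.

Given $\mathcal F$, the vector $v$ is fixed and the terms are independent. In each term $x_i$ has its original law, and $\varepsilon_i$ is independent of $x_i$ and conditioned to lie in $J$. The conditional variances of the $p$ coordinates of $G(v)-S$ therefore sum to at most $M^2\kappa pq$. By (8), the conditional mean is

$$\kappa\sqrt n\,E_x\big[x\{\tau-F(x^Tv/\sqrt n)\}\big]=-\kappa\{f(0)\Sigma v+\zeta\},$$

where $E_x$ integrates over $x$ with $v$ fixed. Here $\|\zeta\|\le C\sqrt{p/n}\,V^2$, by (6), (C4) and the bound $\|x\|\le M\sqrt p$. Hence

$$E\big(\|G(v)-S+f(0)\Sigma v\|^2\mid\mathcal F\big)\le C\left\{\kappa pq+(\kappa-1)^2V^2+\frac{\kappa^2pV^4}n\right\}.$$

The right side does not depend on $l$. It is $O_P\{pq+k/(nq)+k^2p/n\}$, which is $o_P(1/k)$ by (7). Summing over $l$ and applying Markov's inequality given $\mathcal F$ proves the lemma. ∎

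**Proof of Theorem 2.2.1:**

*Step 1. The subgradient inequality.* Put

$$H=f(0)\Sigma_{11},\qquad b=\sqrt n\,\gamma\beta_{10},\qquad z=H^{-1}(S_A-b),\qquad d=\hat u_A-z.$$

The candidate $z$ is $\mathcal F$-measurable, and $\|z\|=O_P(\sqrt k)$ by (9) and (C6). Let $\mathcal T$ be a nonrandom set of $m$ vectors in $\mathbb R^k$ whose norms are bounded uniformly in $n$. Lemma 4.1 applies to the points

$$v_c=z+H^{-1}c,\qquad c\in\mathcal T.$$

We use only $m=2k$ and $m=2$. In both cases the lemma and (9) give $\max_c\|G(v_c)\|=O_P(\sqrt p)$. By (2), (C5) and (C6), the following statements hold together with probability tending to one, and we work on that event.

(i) $|\tilde\beta_j|\ge a\lambda$ on $A$ and $|\tilde\beta_j|\le\lambda$ on $B$. Thus $\omega_j=\gamma|\tilde\beta_j|$ on $A$ and $\omega_j\ge\lambda$ on $B$.

(ii) For all $j\in A$ and $c\in\mathcal T$, both $\tilde\beta_j$ and $\sqrt n\beta_{0j}+(v_c)_j$ have the sign of $\beta_{0j}$.

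(iii) $\|G(0)\|\le\sqrt n\lambda$ and $\max_c\|G(v_c)\|\le\sqrt n\lambda$.

For $j\in B$, the subdifferential of the $j$th penalty term at $v_c$ is $[-\sqrt n\omega_j,\sqrt n\omega_j]$, which contains $G_j(v_c)$. For $j\in A$, that term has derivative $\sqrt n\gamma\tilde\beta_j$. So $L$ has a subgradient at $v_c$ whose $B$-part is zero and whose $A$-part is

$$\sqrt n\,\gamma\tilde\beta_A-G_A(v_c)=c+R_c,$$

where

$$R_c=\sqrt n\,\gamma(\tilde\beta_A-\beta_{10})-\{G_A(v_c)-S_A+Hv_c\}.$$

The first term of $R_c$ has squared norm $O_P(\gamma^2p)=o_P(p/n)=o_P(1/k)$. Lemma 4.1 therefore gives

$$\sum_{c\in\mathcal T}\|R_c\|^2=o_P(m/k). \tag{10}$$

Since $\hat u$ minimizes $L$, we have $0\ge L(\hat u)-L(v_c)\ge(c+R_c)^T(d-H^{-1}c)$. Consequently

$$c^Td\le C\|c\|^2+\|R_c\|\,(\|d\|+C\|c\|),\qquad c\in\mathcal T. \tag{11}$$

*Step 2. Rate and asymptotic normality.* First take $\mathcal T=\{\pm e_1,\dots,\pm e_k\}$, where the $e_j$ are the coordinate vectors. Then (11) bounds each $|d_j|$. Taking the Euclidean norm of these $k$ bounds and using (10), we get

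$$\|d\|\le C\sqrt k+o_P(1)\,(\|d\|+C).$$

Thus $\|d\|=O_P(\sqrt k)$ and $\|\hat u_A\|=O_P(\sqrt k)$.

Next fix $\delta>0$ and take $\mathcal T=\{\pm\delta\Sigma_{11}^{1/2}\alpha\}$. Now (10) gives $\|R_c\|=o_P(k^{-1/2})$, so (11) yields

$$\delta\,|\alpha^T\Sigma_{11}^{1/2}d|\le C\delta^2+o_P(1).$$

As $\delta$ is arbitrary, $\alpha^T\Sigma_{11}^{1/2}d=o_P(1)$. That is,

$$\alpha^T\Sigma_{11}^{1/2}(\hat u_A+H^{-1}b)=\frac{\alpha^T\Sigma_{11}^{-1/2}S_A}{f(0)}+o_P(1).$$

The numerator on the right is a sum of independent centered variables, each bounded by $C\sqrt{k/n}\to0$, with total variance $(1-q)\tau(1-\tau)$. Lindeberg's theorem gives (4).

The left sides of (4) and (5) differ by the nonrandom number $\alpha^T\Sigma_{11}^{-1/2}b/f(0)$. By (C4), this tends to zero for all sequences $\alpha$ exactly when $\|b\|\to0$. This proves part (2).

*Step 3. Sparsity.* Put $t_i=x_i^T\hat u/\sqrt n$. Since $0\in\partial L(\hat u)$, there are $s_i\in\partial\rho_\tau(\varepsilon_i-t_i)$ such that $\hat G=n^{-1/2}\sum_ix_is_i$ is a subgradient of the penalty at $\hat u$. By (i), (2) and (C6),

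$$\|\hat G_A\|\le\sqrt n\,\gamma\|\tilde\beta_A\|=O_P(\sqrt k),\qquad \hat G_j\hat u_j\ge\sqrt n\lambda|\hat u_j|\quad(j\in B). \tag{12}$$

Let $D_i=\psi(\varepsilon_i)-s_i$. Then $|D_i|\le1$, and $D_it_i\ge0$ because $\partial\rho_\tau$ is monotone. Also $D_i=0$ unless $|t_i|\ge|\varepsilon_i|$. Hence, for every $h>0$,

$$|D_i|\le I(|\varepsilon_i|\le h)+D_it_i/h. \tag{13}$$

By (iii) and (12), the coordinates in $B$ make a nonpositive contribution to $(G(0)-\hat G)^T\hat u$. Using (9), (12) and Step 2, we obtain

$$0\le\sum_{i=1}^nD_it_i=(G(0)-\hat G)^T\hat u\le\|G_A(0)-\hat G_A\|\,\|\hat u_A\|=O_P(k).$$

Sum (13) with $h=\sqrt{k/n}$. Since $\Pr(|\varepsilon|\le h)\le Ch$, this gives $\sum_i|D_i|=O_P(nh+k/h)=O_P(\sqrt{nk})$. Therefore

$$\max_j|\hat G_j|\le\|G(0)\|+\frac M{\sqrt n}\sum_{i=1}^n|D_i|=O_P(\sqrt p)=o_P(\sqrt n\lambda).$$

By (12), a nonzero $\hat u_j$ with $j\in B$ would force $|\hat G_j|\ge\sqrt n\lambda$. So $\hat u_B=0$ with probability tending to one. This proves part (1), and the stated rate now follows from Step 2. ∎

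**Remark 4.1**

The theorem also holds if the term $\gamma|\tilde\beta_j||\beta_j|$ in (3) is replaced by $\gamma\beta_j^2/2$. In Step 1 the first term of $R_c$ becomes $\gamma v_c$, which obeys the same bound uniformly in $c$. In (12) we have $\|\hat G_A\|=\|b+\gamma\hat u_A\|=O_P(\sqrt k)$, and the inequality on $B$ still holds. The rest of the proof is unchanged.

## 5. DISCUSSION

The difficulty in diverging dimension is that the point at which the score must be expanded depends on the data. Conditioning on the observations outside the band fixes that point, so a variance calculation replaces the usual uniform bound. The band must be wider than the shifts of the residuals, which requires $q\gg k/\sqrt n$. It must also contain few observations, which requires $q\ll1/(kp)$. Condition (C3) says that both requirements can be met.

The result covers all dimensions allowed by the oracle theorem of Amin et al. (2015), and in that range it sharpens their convergence rate to $\sqrt{k/n}$. Their separate consistency statement under $p^3/n\to0$ alone is not treated here, nor is the case $p>n$. As in their article, the rate (2) of the initial estimator is a hypothesis.
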